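\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[round]{natbib}

\newcommand{\para}{\mathbin{\rotatebox[origin=c]{180}{\&}}}
\newcommand{\with}{\mathbin{\&}}
\newcommand{\lollo}{\mathrel{\circ\mkern-4mu{-}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\preq}{\preccurlyeq}
\newcommand{\den}[1]{[\![#1]\!]}
\newcommand{\deno}[1]{[\![#1]\!]_\one}
\newcommand{\up}[1]{{\uparrow_{#1}}}
\newcommand{\SymbF}{\mathit{SymbF}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\LOone}{LO$_\one$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\title{A Short Proof of Soundness, Completeness and Termination
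for the Fixpoint Semantics of Propositional LO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Bozzano, Delzanno and
Martelli on the linear logic programming language LO. For a propositional
program over a finite signature, the theorem says that the operational
semantics, the ground fixpoint semantics and the symbolic fixpoint semantics
agree, and that the symbolic iteration converges in finitely many steps.
We observe that the three judgments behind these semantics, suitably read,
solve one and the same well-founded recursion. A single induction, with no
cases on the connectives, then replaces the nine inductions on goals and
proofs of the original argument. No continuity property, fixpoint theorem or
normal form is needed, and the required form of Dickson's Lemma is proved in
full. With an additional finiteness remark, the method also gives soundness
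and completeness, without termination, for propositional LO extended with the
constant $\one$.
\end{abstract}

\section{Introduction}

Linear logic supports programming languages in which a goal is a multiset of
resources and a clause rewrites part of it. One of the earliest is LO
\citep{AP91}, whose programs are executed {\em top-down}, by goal-directed
proof search. \citet{BDM02} showed that propositional LO programs can also be
evaluated {\em bottom-up}. They attach two operators to a program $P$. The
{\em ground} operator $T_P$ acts on possibly infinite sets of multisets of
atoms. The {\em symbolic} operator $S_P$ acts on generators of upward closed
sets, and is computable. Let $F(P)$ and $\SymbF(P)$ be their least fixpoints,
let $O(P)$ be the set of provable multisets of atoms, and let $\den{\cdot}$
denote upward closure. The main theorem of that paper (Theorem~2 there) states
that, over a finite signature,
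\[
O(P)=F(P)=\den{\SymbF(P)},
\]
and that finitely many applications of $S_P$ reach $\SymbF(P)$.

Each of the three semantics rests on its own judgment about compound goals.
The original proof studies and compares these judgments in nine inductions on
goals or proofs: three in its Lemma~1, one in its Proposition~2, two in its
Theorem~1, and three in its Lemma~2. Along the way it shows that both
operators are continuous, and it invokes Tarski's Theorem and Dickson's Lemma.

Technically, our contribution is to replace all nine inductions by one. We
turn each judgment into a set of goals by fixing the multiset of atoms $\A$
that accompanies the goal. For provability we also bound the number of nested
backchaining steps. For the symbolic judgment we ask for an output
{\em below} $\A$, rather than equal to $\A$. After these two adjustments the
three sets obey the same recursion on compound goals, so it is enough to
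compare them on multisets of atoms, where the comparison is immediate. This
gives
\[
O_k=T_P\up{k}=\den{S_P\up{k}}\qquad\text{for every }k,
\]
where $O_k$ is the part of $O(P)$ provable with at most $k$ nested
backchaining steps, and $\up{k}$ denotes the $k$-th iterate. The left-hand
side shows that this sequence increases to $O(P)$. The right-hand side shows
that its terms are upward closed, so that it becomes constant. The theorem
follows.

\paragraph*{Plan of the paper.}
Section~\ref{prelim} fixes notation. Section~\ref{lo} presents LO and the one
induction on goals. Sections~\ref{ground} and~\ref{symbolic} apply it to $T_P$
and $S_P$, and the latter proves the main theorem. Section~\ref{one} proves
the companion theorem for LO with the constant $\one$. Sections~\ref{related}
and~\ref{conclusions} contain related works and conclusions. The languages,
judgments and operators are those of \citet{BDM02}, but no result of that
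paper is used.

\section{Preliminaries}
\label{prelim}

Fix a finite set of atoms $\Sigma=\{a_1,\ldots,a_n\}$. A {\em fact} is a
finite multiset of atoms, that is, a vector in $\Nat^n$. The letters
$\A,\B,\C$ always denote facts, and $\epsilon$ is the empty fact. Multiset
union is written with $+$ or with a comma, and multiset inclusion with
$\preq$. The least upper bound $\A\bullet\B$ is the componentwise maximum. The
difference $\B\setminus\C$ is componentwise subtraction truncated at zero, so
that
\begin{equation}\label{diff}
\B\setminus\C\preq\A\quad\text{if and only if}\quad\B\preq\C+\A .
\end{equation}
An {\em interpretation} is a set $I$ of facts. Its {\em upward closure} is
\[
\den{I}=\{\A\mid\B\preq\A\text{ for some }\B\in I\},
\]
and $I$ is {\em upward closed} if $I=\den{I}$. The iterates of an operator $T$
on sets are $T\up{0}=\emptyset$ and $T\up{k+1}=T(T\up{k})$.

\section{The Language LO and Uniform Sets}
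\label{lo}

A {\em goal} is a formula built from atoms and the constant $\top$ with the
binary connectives $\para$ and $\with$. A {\em context} $\Delta$ is a finite
multiset of goals. A {\em program} $P$ is a finite set of clauses $H\lollo G$,
where $G$ is a goal and $H$ is a nonempty $\para$-disjunction of atoms. The
atoms of $H$ form a fact $\widehat H$. Proofs are the finite trees built with
the following rules:
\[
\frac{}{P\Rightarrow\top,\Delta}\;\top_r
\qquad
\frac{P\Rightarrow G_1,G_2,\Delta}{P\Rightarrow G_1\para G_2,\Delta}\;{\para_r}
\qquad
\frac{P\Rightarrow G_1,\Delta\quad P\Rightarrow G_2,\Delta}
     {P\Rightarrow G_1\with G_2,\Delta}\;{\with_r}
\]
\[
\frac{P\Rightarrow G,\A}{P\Rightarrow\widehat H+\A}\;bc
\qquad(H\lollo G\in P,\ \A\text{ a fact}).
\]
We call the first three the {\em right rules}. Since $P$ never changes, we
regard their premises and conclusions as contexts. The {\em operational
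semantics} $O(P)$ is the set of facts $\A$ for which $P\Rightarrow\A$ has a
proof.

Write $P\Rightarrow_k\Delta$ if $P\Rightarrow\Delta$ has a proof with at most
$k$ uses of $bc$ on each branch, and let $O_k=\{\A\mid P\Rightarrow_k\A\}$.
The sets $O_k$ increase with $k$ and their union is $O(P)$. Since $bc$ is the
only rule whose conclusion can be a fact,
\begin{equation}\label{stages}
O_0=\emptyset,\qquad
O_{k+1}=\{\widehat H+\A\mid H\lollo G\in P,\ P\Rightarrow_k G,\A\}.
\end{equation}
The next definition states the recursion that all our judgments will share.

\begin{definition}[Uniform set]\label{uniform}
A set $X$ of contexts is {\em uniform} if the following holds for every
context $\Delta$ that is not a fact: $\Delta\in X$ if and only if some
instance of a right rule has conclusion $\Delta$ and all its premises in $X$.
\end{definition}

\begin{lemma}\label{unique}
Two uniform sets that contain the same facts are equal.
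\end{lemma}
\begin{proof}
Otherwise, let $\Delta$ be a context on which they disagree, with as few
connectives as possible. It is not a fact. Every premise of a right rule with
conclusion $\Delta$ has fewer connectives than $\Delta$, so the two sets agree
on all such premises. By uniformity they agree on $\Delta$, a contradiction.
\end{proof}

A context may be the conclusion of several rule instances. Because
Definition~\ref{uniform} asks only for {\em some} instance, we never have to
show that the rules permute or are invertible.

\section{The Ground Semantics for LO}
\label{ground}

\begin{definition}[Satisfiability and the operator $T_P$]\label{sat}
For an interpretation $I$, the judgment $I\models\Delta[\A]$ is generated by
the rules
\[
\begin{array}{ll}
I\models\C[\A] & \text{if }\C+\A\in I;\\
I\models\top,\Delta[\A] & \text{always};\\
I\models G_1\para G_2,\Delta[\A] & \text{if }I\models G_1,G_2,\Delta[\A];\\
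I\models G_1\with G_2,\Delta[\A] & \text{if }I\models G_1,\Delta[\A]
  \text{ and }I\models G_2,\Delta[\A].
\end{array}
\]
The ground operator is
$T_P(I)=\{\widehat H+\A\mid H\lollo G\in P,\ I\models G[\A]\}$.
\end{definition}

A derivation from $I$ is also a derivation from any larger interpretation, so
$T_P$ is monotonic. The last three rules are the right rules, with $\A$ as an
inert parameter. Hence the set
\[
\Sat(I,\A)=\{\Delta\mid I\models\Delta[\A]\}
\]
is uniform, and it contains a fact $\C$ exactly when $\C+\A\in I$. By
Lemma~\ref{unique}, {\em it is the only set with these two properties}. We use
this once for provability and once for the symbolic judgment.

\begin{proposition}\label{groundstep}
For every $k$, context $\Delta$ and fact $\A$,
\begin{enumerate}
\item[i)] $P\Rightarrow_k\Delta,\A$ if and only if $O_k\models\Delta[\A]$;
\item[ii)] $T_P(O_k)=O_{k+1}$.
\end{enumerate}
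\end{proposition}
\begin{proof}
Let $X=\{\Delta\mid P\Rightarrow_k\Delta,\A\}$. If $\Delta$ is not a fact, a
proof of $\Delta,\A$ must end with a right rule. As $\A$ consists of atoms,
the right rule instances with conclusion $\Delta,\A$ are those with conclusion
$\Delta$, with $\A$ added throughout. They add no use of $bc$, so $X$ is
uniform. A fact $\C$ is in $X$ exactly when $\C+\A\in O_k$. Thus
$X=\Sat(O_k,\A)$, which is $i)$. Substituting $i)$ in (\ref{stages}) gives
$ii)$.
\end{proof}

\section{The Symbolic Semantics for LO}
\label{symbolic}

\begin{definition}[Symbolic satisfiability and the operator $S_P$]\label{asat}
For an interpretation $I$, the judgment $I\Vdash\Delta[\A]$, in which $\A$ is
called the {\em output}, is generated by the rules
\[
\begin{array}{ll}
I\Vdash\C[\B\setminus\C] & \text{if }\B\in I;\\
I\Vdash\top,\Delta[\epsilon] & \text{always};\\
I\Vdash G_1\para G_2,\Delta[\A_1] & \text{if }I\Vdash G_1,G_2,\Delta[\A_1];\\
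I\Vdash G_1\with G_2,\Delta[\A_1\bullet\A_2] &
  \text{if }I\Vdash G_1,\Delta[\A_1]\text{ and }I\Vdash G_2,\Delta[\A_2].
\end{array}
\]
The symbolic operator is
$S_P(I)=\{\widehat H+\A\mid H\lollo G\in P,\ I\Vdash G[\A]\}$.
\end{definition}

\begin{proposition}\label{symbstep}
For every interpretation $I$, context $\Delta$ and fact $\A$,
\begin{enumerate}
\item[i)] $\den{I}\models\Delta[\A]$ if and only if $I\Vdash\Delta[\A']$ for
some $\A'\preq\A$;
\item[ii)] $T_P(\den{I})=\den{S_P(I)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $Z=\{\Delta\mid I\Vdash\Delta[\A']\text{ for some }\A'\preq\A\}$. The last
three rules for $\Vdash$ are the right rules, and each outputs the least upper
bound of the outputs of its zero, one or two premises. This bound is below
$\A$ exactly when all those outputs are, so $Z$ is uniform. A fact $\C$ is in
$Z$ exactly when $\B\setminus\C\preq\A$ for some $\B\in I$, which by
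(\ref{diff}) means $\C+\A\in\den{I}$. Thus $Z=\Sat(\den{I},\A)$, which is
$i)$. Item $ii)$ follows, because the facts above $\widehat H+\A'$ are the
facts $\widehat H+\A$ with $\A'\preq\A$.
\end{proof}

\begin{definition}[Abstract interpretations]
Write $I\sqsubseteq J$ if every element of $I$ is above an element of $J$,
that is, if $\den{I}\subseteq\den{J}$. Write $I\simeq J$ if
$\den{I}=\den{J}$. The {\em abstract interpretations} are the
$\simeq$-classes, ordered by $\sqsubseteq$. Their least upper bound $\sqcup$
is given by union.
\end{definition}

By Proposition~\ref{symbstep}~$ii)$, $S_P$ is well defined on
$\simeq$-classes. The last ingredient is a classical finiteness property.

\begin{lemma}[Dickson's Lemma, chain form]\label{chain}
Every sequence $U_0\subseteq U_1\subseteq\cdots$ of upward closed subsets of
$\Nat^n$ is eventually constant.
\end{lemma}
\begin{proof}
By induction on $n$. We may assume that some $U_j$ has an element $b$. From
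index $j$ on, all the sets contain every vector above $b$. The remaining
vectors lie in the finitely many hyperplanes $\{x\in\Nat^n\mid x_i=c\}$ with
$1\leq i\leq n$ and $0\leq c<b_i$; there are none if $n=0$. Each hyperplane is
order-isomorphic to $\Nat^{n-1}$, so by the inductive hypothesis its
intersection with $U_k$ is constant from some index on. The largest of these
indices and $j$ works for all of $\Nat^n$.
\end{proof}

We can now prove the main theorem, including the existence of the two least
fixpoints.

\begin{theorem}[Soundness, Completeness and Termination]\label{main}
Let $P$ be a propositional LO program over a finite signature. Then $T_P$ has
a least fixpoint $F(P)$ among interpretations, $S_P$ has a least fixpoint
$\SymbF(P)$ among abstract interpretations, and
\[
O(P)=F(P)=\den{\SymbF(P)}.
\]
Moreover, for some $k\in\Nat$ we have, as abstract interpretations,
$\SymbF(P)=S_P\up{k}=\bigsqcup_{i=0}^{k}S_P\up{i}$.
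\end{theorem}
\begin{proof}
By Propositions~\ref{groundstep} and~\ref{symbstep}, each of the sequences
$O_k$ and $\den{S_P\up{k}}$ starts at $\emptyset$ and advances by applying
$T_P$. Hence
\begin{equation}\label{three}
O_k=T_P\up{k}=\den{S_P\up{k}}\qquad\text{for every }k.
\end{equation}
The increasing sets $O_k$ are therefore upward closed, and Lemma~\ref{chain}
gives a $k$ with $O_k=O_{k+1}=O(P)$. By (\ref{three}), $T_P\up{k}$ is a
fixpoint of $T_P$, and the class of $S_P\up{k}$ is a fixpoint of $S_P$.

Both are least. If $T_P(J)=J$, applying the monotonic operator $T_P$ to
$\emptyset\subseteq J$ a total of $k$ times gives $T_P\up{k}\subseteq J$. If
$S_P(J)\simeq J$, then $\den{J}$ is a fixpoint of $T_P$ by
Proposition~\ref{symbstep}, so $\den{S_P\up{k}}=T_P\up{k}\subseteq\den{J}$.
The claimed equalities are now (\ref{three}) for this $k$. Finally,
$S_P\up{i}\sqsubseteq S_P\up{k}$ for $i\leq k$, because $O_i\subseteq O_k$.
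\end{proof}

\begin{corollary}
Provability in propositional LO is decidable.
\end{corollary}
\begin{proof}
For finite $I$, the outputs of a context form a finite set, which
Definition~\ref{asat} computes by recursion on the number of connectives. So
we can compute the finite sets $S_P\up{k}$ until
$S_P\up{k+1}\sqsubseteq S_P\up{k}$, which happens by Theorem~\ref{main}. Then
$O_j=\den{S_P\up{k}}$ for all $j\geq k$, by (\ref{three}). By item $i)$ of
Propositions~\ref{groundstep} and~\ref{symbstep} with $\A=\epsilon$, the
sequent $P\Rightarrow\Delta$ is provable if and only if
$S_P\up{k}\Vdash\Delta[\epsilon]$.
\end{proof}

\begin{example}
Let $\Sigma=\{a,b\}$, and let $P$ consist of $a\para a\lollo\top$ and
$b\lollo a\with(a\para a)$. Up to $\simeq$, the first three applications of
$S_P$ add the facts $\{a,a\}$, $\{a,b\}$ and $\{b,b\}$ in turn, and the fourth
adds nothing. So $O(P)$ consists of the facts with at least two atoms.
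Equation (\ref{three}) says more: $\{b,b\}$ can be proved with three nested
uses of $bc$, but not with two.
\end{example}

\section{The Constraint Semantics for \LOone}
\label{one}

\citet{BDM02} prove a companion result (Theorem~4 there) for the language
\LOone, which adds clauses $H\lollo\one$. It costs nothing to let $\one$ occur
anywhere in a goal, and we do so. The proof system gains the axiom
$P\Rightarrow\one$, with no other formula in the context, and
Definition~\ref{sat} gains the rule $I\models\one[\epsilon]$. The set
$O_\one(P)$, its stages $O_k$ and the operator $T^\one_P$ are then defined as
before. By right rules we still mean the three rules of Section~\ref{lo}.

Provable facts need no longer form an upward closed set, so the symbolic
operator works with linear {\em constraints} $\varphi$ on a vector $\x$ of $n$
variables over $\Nat$. Let $\deno{\varphi}$ be the set of facts that satisfy
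$\varphi$. Constraints with the same solutions are identified, and for a set
$I$ of constraints we put $\deno{I}=\bigcup_{\varphi\in I}\deno{\varphi}$.
Translation by a fact $\C$ gives constraints $\varphi\ominus\C$ and
$\varphi\oplus\C$ with
\[
\deno{\varphi\ominus\C}=\{\A\mid\C+\A\in\deno{\varphi}\},\qquad
\deno{\varphi\oplus\C}=\{\C+\A\mid\A\in\deno{\varphi}\}.
\]

\begin{definition}[Constraint satisfiability and the operator $S^\one_P$]
For a set $I$ of constraints, $\Vdash_\one$ is generated by the following
rules, each of which applies only if its output is satisfiable:
\[
\begin{array}{ll}
I\Vdash_\one\one[\x=\mathbf{0}] & \text{always};\\
I\Vdash_\one\C[\psi\ominus\C] & \text{if }\psi\in I;\\
I\Vdash_\one\top,\Delta[\x\geq\mathbf{0}] & \text{always};\\
I\Vdash_\one G_1\para G_2,\Delta[\varphi_1] &
  \text{if }I\Vdash_\one G_1,G_2,\Delta[\varphi_1];\\
I\Vdash_\one G_1\with G_2,\Delta[\varphi_1\wedge\varphi_2] &
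  \text{if }I\Vdash_\one G_1,\Delta[\varphi_1]\text{ and }
  I\Vdash_\one G_2,\Delta[\varphi_2].
\end{array}
\]
We put $S^\one_P(I)=\{\varphi\oplus\widehat H\mid H\lollo G\in P,\
I\Vdash_\one G[\varphi]\}$.
\end{definition}

\begin{theorem}[Soundness and Completeness]\label{mainone}
Let $P$ be a propositional \LOone{} program over a finite signature. Then
$T^\one_P$ and $S^\one_P$ have least fixpoints $F_\one(P)$ and
$\SymbF_\one(P)$ with respect to inclusion, and
$O_\one(P)=F_\one(P)=\deno{\SymbF_\one(P)}$.
\end{theorem}
\begin{proof}
Call a context {\em terminal} if it consists of atoms and copies of $\one$.
Replace ``fact'' by ``terminal context'' in Definition~\ref{uniform} and
Lemma~\ref{unique}; the proof of the lemma is unchanged. Fix $k$, a fact $\A$
and a set $I$ of constraints, and let
\[
X=\{\Delta\mid P\Rightarrow_k\Delta,\A\},\qquad
Z=\{\Delta\mid I\Vdash_\one\Delta[\varphi]
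   \text{ for some $\varphi$ with }\A\in\deno{\varphi}\}.
\]
The set $X$ and all the sets $\Sat(J,\A)$ are uniform for the same reasons as
before. So is $Z$: each right rule outputs the conjunction of the outputs of
its premises, and $\A$ satisfies this conjunction exactly when it satisfies
all of them. In that case the satisfiability proviso holds as well.

A terminal context containing $\one$ lies in any one of these sets exactly
when it is $\{\one\}$ and $\A=\epsilon$. A fact $\C$ lies in $X$ exactly when
$\C+\A\in O_k$, and in $Z$ exactly when $\C+\A\in\deno{I}$. Thus
$X=\Sat(O_k,\A)$ and $Z=\Sat(\deno{I},\A)$. Equation (\ref{stages}) still
holds, so $T^\one_P(O_k)=O_{k+1}$, and the definition of $\oplus$ gives
$T^\one_P(\deno{I})=\deno{S^\one_P(I)}$. Hence
\begin{equation}\label{threeone}
O_k=T^\one_P\up{k}=\deno{S^\one_P\up{k}}\qquad\text{for every }k.
\end{equation}

Let $R$ be either operator, and let $U=\bigcup_k R\up{k}$. Enlarging the
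argument of $R$ preserves derivations, so $R$ is monotonic. Its iterates
therefore increase and lie in every fixpoint. A derivation from $U$ uses
finitely many elements of $U$, and these lie in a single iterate, so
$R(U)=\bigcup_k R(R\up{k})=U$. Thus $U$ is the least fixpoint of $R$, and it
remains to take the union of (\ref{threeone}) over $k$.
\end{proof}

\section{Related Works}
\label{related}

The closest work is \citet{BDM02}, whose numbering we quote from the arXiv
version. Theorems~\ref{main} and~\ref{mainone}, the decidability corollary and
the statement of Proposition~\ref{symbstep} are due to them. So is the use of
Dickson's Lemma for termination, which they take from the backward analysis of
well-structured systems \citep{ACJT96,FS01}. The two properties of multisets
on which Proposition~\ref{symbstep} rests also occur inside their inductions.
What we add is the presentation of all three judgments as uniform sets, and
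the resulting proof through (\ref{three}). \citet{BDM04} extend the semantics
to first-order programs, which we do not treat.

The tools we use are elementary and known. Lemma~\ref{unique} is an instance
of the uniqueness of definitions by well-founded recursion, the principle by
which a Boolean valuation is determined by its values on atoms. The name and
the form of Definition~\ref{uniform} come from the uniform proofs of
\citet{MNPS91}; see \citet{And92} for focusing, the corresponding discipline
in linear logic. Matching the iterates of $T_P$ with the depth of proofs is
standard for Horn programs, in the tradition of \citet{EK76}.
Lemma~\ref{chain} is equivalent to the lemma of \citet{Dic13}. Its proof by
hyperplanes is folklore, and \citet{FFSS11} use the same decomposition to
obtain quantitative bounds.

Parts of Theorem~\ref{main} can be reached by other routes. Decidability
follows from that of propositional affine logic \citep{Kop95}, as
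\citet{BDM02} point out, but this says nothing about the two operators. One
can also flatten clause bodies and read a program as an alternating vector
addition system \citep{CS14}. The backward coverability algorithm for such
systems is analyzed by \citet{LS21} and \citet{SS24}. They bound its number of
iterations, which neither the original proof nor ours does. To obtain
Theorem~\ref{main} in this way, one must still relate the flattened system to
provability, to $T_P$ and to $S_P$ on nested goals. Lemma~\ref{unique} relates
these three directly, with no translation.

\section{Conclusions}
\label{conclusions}

We have proved the soundness, completeness and termination theorem for
propositional LO from two lemmas: a uniform set is determined by its facts,
and an increasing sequence of upward closed subsets of $\Nat^n$ becomes
constant. The first shows that the top-down, ground and symbolic semantics
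agree at every stage, and it carries over to \LOone. The second, which we use
only for LO, shows that finitely many stages suffice.

\end{document}
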